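# Games-in-Games with a Moving Invariant Distribution: Realization of Rate Schedules and the Limits of Spectral Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the spectral dissipation theorem of Pan and Zhu extends when the generators selected by the outer game do not share an invariant distribution. Along the equilibrium path, the generators are assumed reversible, with nonzero spectrum in $[\lambda,\Lambda]$ and invariant measures within a factor $\kappa$ of a fixed measure. Put $\rho=\lambda/\Lambda$. An $L^2$ bound on value disagreement by the selected running source, uniform in the number of regimes, holds for $\kappa<\big((1+\sqrt\rho)/(1-\sqrt\rho)\big)^2$ and fails above this value. If the entropy term is added to the right-hand side, the tolerance grows to $\log\kappa\sim4\sqrt2\,\rho^{1/4}$ as $\rho\to0$. A traveling wave shows that this order is optimal: for small $\rho$, no such bound exists when $\log\kappa\ge22\rho^{1/4}$. The first counterexample has constant linear-quadratic data. The second uses time-dependent state weights, or constant data at the price of an arbitrarily small error in reversibility. Both rest on a realization theorem: every smooth reversible rate schedule is approximately played by a time-invariant rate game with auxiliary regimes of arbitrarily small mass.

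## 1. Introduction

In a regime-switching system, the spectral gap of the mode process measures how quickly the current regime stops mattering. Pan and Zhu [1] carried this principle to a hierarchical setting. An inner linear-quadratic (LQ) game produces a running cost in each regime, and an entropy-regularized outer game chooses the transition rates. Their dissipation theorem bounds the disagreement between regime values by the running source divided by the played gap, with no dependence on the number of regimes.

That theorem requires all played generators to be reversible for one and the same distribution. The requirement is restrictive, because the outer players act in order to change how often each regime is visited.

For prescribed time-inhomogeneous chains, a moving invariant distribution can slow mixing drastically [2–7]. Those examples do not settle the question for games. An equilibrium generator is a fixed function of the values that it propagates, so it cannot be switched at will. We show exactly what constraint this imposes, and how much dissipation the constraint provides.

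Throughout, $\rho=\lambda/\Lambda$ and

$$
K(\rho)=\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^2,\qquad \kappa_1=K(\rho),\qquad \kappa_2=K\Big(\frac{2\sqrt\rho}{1+\rho}\Big).
$$

As $\rho\to0$, we have $\log\kappa_1\sim4\rho^{1/2}$ and $\log\kappa_2\sim4\sqrt2\rho^{1/4}$. There are three contributions. All concern reversible played generators with nonzero spectrum in $[\lambda,\Lambda]$ and $\kappa$-comparable invariant measures.

1. **Realization.** Equilibrium forces an envelope identity linking the generator, the values and the entropy term. After auxiliary regimes of negligible mass are added, and up to arbitrarily small $L^2$ errors, this is the only constraint on a smooth reversible path (Theorem 2).

2. **The exact limit of the original estimate.** The estimate of [1] extends to every $\kappa<\kappa_1$ (Theorem 1(i)). It fails for every $\kappa>\kappa_1$, even with constant LQ data and a tree as transition graph (Theorem 3).

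3. **The limit when entropy is controlled.** If the entropy term is counted as a second source, dissipation persists for every $\kappa<\kappa_2$ (Theorem 1(ii)). For small $\rho$ it fails when $\log\kappa\ge22\rho^{1/4}$, even with negligible entropy (Theorem 4). This locates the critical value of $\log\kappa$ within a factor of four. The example uses time-dependent state weights to keep reversibility exact.

Section 2 fixes the model and Section 3 proves the upper bounds. Section 4 contains the realization theorem. Sections 5 and 6 construct the counterexamples, and Section 7 states what remains open.

## 2. Problem Formulation

We use the mode-only system of [1, Section 4], written in backward time $s\in[0,T]$. Primes denote $d/ds$.

**Definition 1 (Rate game and played path).** A *rate game* consists of a finite regime set $\mathcal I$, two finite action sets, temperatures $\tau_D,\tau_A>0$, and rates $\mu_{ij}(f,g)=\bar\mu_{ij}+f^\top\Gamma_{ij}g$ that are nonnegative for all mixed actions $f,g$. Its Hamiltonian is

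$$
H_i(k)=\min_f\max_g\Big\{\sum_{j\ne i}\mu_{ij}(f,g)(k_j-k_i)+\tau_D\sum_af_a\log f_a-\tau_A\sum_bg_b\log g_b\Big\}.
$$

The saddle is unique, interior, smooth in $k$, and characterized by its first-order (logit) conditions [1]. Let $-L(k)$ be the generator it selects, and let $e_i(k)$ be the sum of the two entropy terms at the saddle. Thus $H=-Lk+e$.

For a continuous *trace source* $p(s)$, the *played path* solves

$$
k'=p+H(k)=\phi-Lk,\qquad k(0)=0,\qquad \phi:=p+e. \tag{1}
$$

Here $\phi$ is the selected running source of [1]. In the *full model*, $p_i=\operatorname{Tr}P_i$, where

$$
P_i'=Q_i+A_i^\top P_i+P_iA_i-P_i\Sigma_i^{ctrl}P_i-\sum_jL_{ij}(k)P_j,\qquad P_i(0)=Q_{T,i}. \tag{2}
$$

We require $Q_i,Q_{T,i}\succeq0$ and control dominance, $\Sigma_i^{ctrl}\succeq0$.

The strategies are unchanged when a multiple of $\mathbf 1$ is added to $k$. They are also unchanged when $k,p,\tau_D,\tau_A$ are multiplied by a common positive number.

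**Assumption 1 (The class $\mathcal C(\lambda,\Lambda,\kappa)$).** Let $0<\lambda<\Lambda$ and $\kappa\ge1$. There is a positive measure $\nu$ on $\mathcal I$ such that, for every $s$:

- (i) the generator $-L(s)$ is irreducible and reversible for some weights $w(s)$ with $\nu\le w(s)\le\kappa\nu$;
- (ii) the nonzero eigenvalues of $L(s)$ lie in $[\lambda,\Lambda]$.

Disagreement is measured by

$$
\|z\|^2=\frac1{\nu(\mathcal I)}\min_{c\in\mathbb R}\sum_i\nu_i(z_i-c)^2,\qquad \|z\|_*=\sup_s\|z(s)\|.
$$

**Remark 1 (Scope).** Assumption 1 is imposed along the played path, as it may be in [1]. For $\kappa=1$, Theorem 1 of [1] gives $\|k\|_*\le\|\phi\|_*/\lambda$. We call a bound *dimension-free* if its constant depends only on $\lambda,\Lambda,\kappa$.

**Lemma 1 (Envelope identity).** *Along a played path, $y:=-H(k)=Lk-e$ satisfies $y'=Lk'$. Equivalently,*

$$
e'=L'k. \tag{3}
$$

*Proof.* The first-order conditions cancel the derivatives of the strategies, so $DH(k)=-L(k)$. This gives $y'=Lk'$. Comparing with the derivative of $Lk-e$ gives (3). ∎

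## 3. Spectral Dissipation with a Moving Invariant Distribution

We work on $\mathbb R^{\mathcal I}/\mathbb R\mathbf 1$, where $\|\cdot\|$ is a Hilbert norm with inner product $\langle\cdot,\cdot\rangle$. Replacing $\nu_i$ by $w_i(s)$ inside the sum gives a norm $\|\cdot\|_w$ with

$$
\|z\|^2\le\|z\|_w^2\le\kappa\|z\|^2.
$$

On the quotient, $L(s)$ is self-adjoint for $\|\cdot\|_w$ and has spectrum in $[\lambda,\Lambda]$.

The next lemma is a quantitative form of a classical criterion for products of positive operators [9, 10].

**Lemma 2 (Change of norm).** *Let $S$ be self-adjoint for $\|\cdot\|_w$ with spectrum in $[a,b]$, where $0<a<b$. If $\kappa<K:=K(a/b)$, then*

$$
\langle z,Sz\rangle\ge a\,\frac{\kappa^{-1}-K^{-1}}{1-K^{-1}}\,\|z\|^2 .
$$

*Proof.* Put $r=\sqrt{ab}$. On $[a,b]$ we have $(x-r)^2\le K^{-1}(x+r)^2$. Hence

$$
\begin{aligned}
4r\langle z,Sz\rangle&=\|(S+r)z\|^2-\|(S-r)z\|^2\\
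&\ge(\kappa^{-1}-K^{-1})\|(S+r)z\|_w^2\\
&\ge(\kappa^{-1}-K^{-1})(a+r)^2\|z\|^2 .
\end{aligned}
$$

Finally, $(a+r)^2/(4r)=a/(1-K^{-1})$. ∎

**Theorem 1 (Dissipation).** *Let a played path lie in $\mathcal C(\lambda,\Lambda,\kappa)$. For $m=1,2$, put $\theta_m=(\kappa^{-1}-\kappa_m^{-1})/(1-\kappa_m^{-1})$.*

*(i) If $\kappa<\kappa_1$, then*

$$
\|k(s)\|\le\int_0^s\exp\big(-\theta_1\lambda(s-r)\big)\|\phi(r)\|\,dr\le\frac{\|\phi\|_*}{\theta_1\lambda}.
$$

*(ii) If $\kappa<\kappa_2$, then*

$$
\|k\|_*\le\frac{4\kappa}{\theta_2\lambda\sqrt\rho}\big(\|\phi\|_*+\|e\|_*\big).
$$

*Proof.* (i) By (1) and Lemma 2,

$$
\tfrac12(\|k\|^2)'\le\|k\|\|\phi\|-\theta_1\lambda\|k\|^2.
$$

Grönwall's inequality gives the claim.

(ii) Put $G=\sqrt{\lambda\Lambda}$, $F=\|\phi\|_*+\|e\|_*$ and $V=\|y\|^2+G^2\|k\|^2$. We have $k'=p-y$, $y'=L(p-y)$ and $k=L^{-1}(y+e)$. Therefore

$$
\tfrac12V'=-\langle y,(L+G^2L^{-1})y\rangle+\langle y,Lp\rangle-\langle G^2L^{-1}e,y\rangle+\langle G^2L^{-1}(y+e),p\rangle .
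$$

The spectrum of $L+G^2L^{-1}$ lies in $[2G,\lambda+\Lambda]$, and these endpoints have ratio $2\sqrt\rho/(1+\rho)$. Both $L$ and $G^2L^{-1}$ have norm at most $\sqrt\kappa\Lambda$. Also $\|p\|,\|e\|\le F$. Lemma 2 now gives

$$
\tfrac12V'\le-2G\theta_2\|y\|^2+\sqrt\kappa\Lambda\,(3F\|y\|+F^2).
$$

Let $Y=2\sqrt\kappa\Lambda F/(G\theta_2)$, so that $Y\ge2F$. If $\|y\|\ge Y$, then $V'\le0$. If $\|y\|<Y$, then $\|k\|\le\frac32\sqrt\kappa\,Y/\lambda$, and hence $V\le V_*:=4\kappa G^2Y^2/\lambda^2$.

Since $V(0)=\|e(0)\|^2\le V_*$, we have $V\le V_*$ throughout. Thus $\|k\|\le2\sqrt\kappa\,Y/\lambda$, which is the stated bound. ∎

With $n$ actions per player and common temperature $\tau$, one has $\|e\|_*\le\tau\log n$. So at low temperature, (ii) is essentially a bound by $\phi$ alone. For example, $\rho=0.01$ gives $\kappa_1\approx1.49$ and $\kappa_2\approx6.8$.

## 4. Cross-Layer Realization of Rate Schedules

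A *smooth schedule* consists of smooth conductances $c_{ij}(s)=c_{ji}(s)\ge0$ and smooth weights $w_i(s)>0$. Its rates are $c_{ij}/w_i$, and $-L(s)$ denotes its generator. For a schedule, Assumption 1 refers to these weights.

Fix a smooth nondecreasing function $\Theta$ with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. Because $\Theta''$ is bounded, $|\Theta'|^2\le C\min(\Theta,1-\Theta)$.

### 4.1 Outer layer

The following converse of Lemma 1 turns a prescribed schedule into an equilibrium.

**Theorem 2 (Realization).** *Take a smooth schedule on $[0,T]$ in $\mathcal C(\lambda_0,\Lambda_0,\kappa_0)$ and a smooth path $k$ that vanishes near $s=0$. Put*

$$
\phi=k'+Lk,\qquad e(s)=\int_0^sL'k\,dr.
$$

*Let $0<\lambda<\lambda_0$, $\Lambda>\Lambda_0$, $\kappa>\kappa_0$ and $\varepsilon>0$. Then there is a rate game, with $n$ actions per player and a common temperature $\tau$, and there is a smooth trace source on a longer horizon, such that:*

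- *(i) the transition graph is that of the schedule with leaves attached;*
- *(ii) the played path lies in $\mathcal C(\lambda,\Lambda,\kappa)$, for an extension of $\nu$ that gives the leaves total mass less than $\varepsilon$;*
- *(iii) after an initial waiting period, the played rates between the original regimes are within $\varepsilon$ of the scheduled rates, and the values on those regimes equal $k$;*
- *(iv) the played quantities $\|\hat k\|_*,\|\hat\phi\|_*,\|\hat e\|_*$ are within $\varepsilon$ of $\|k\|_*,\|\phi\|_*,\|e\|_*$.*

*If $L'k\equiv0$, one can also arrange that $\tau\log n<\varepsilon$.*

*Proof.* We prescribe the strategies first, and then choose the values of the leaves so that the logit conditions hold exactly.

Let $h=T/M$, where $M$ and $1/\tau$ are large integers. We first let $\tau\to0$ and then let $h\to0$. The symbol $o(1)$ refers to this iterated limit and is uniform in time. Constants in $O(\cdot)$ depend only on the given schedule and path.

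*Step 1: a clock.* The game starts at $s_*=-M-1$, and time is shifted at the end. For $s<0$, freeze the schedule and put $k=\phi=e=0$.

There are $m=2M+1$ *types* $a\in\{-M,\dots,M\}$. Their nodes are $s_a=a$ for $a\le0$ and $s_a=ah$ for $a\ge0$. Define a smooth partition of unity $(\chi_a)$ as follows. On $[s_*,-M]$, put $\chi_{-M}=1$. On $[s_a,s_{a+1}]$, put

$$
\chi_{a+1}=\Theta\Big(\frac{s-s_a}{s_{a+1}-s_a}\Big),\qquad\chi_a=1-\chi_{a+1}.
$$

Set $f_a=(1-\tau)\chi_a+\tau/m$ and $\zeta(s)=\Theta(s-s_*)$.

*Step 2: the strategies.* Fix an original regime $i$, which we mostly suppress. With $C_e=\max_{j,s}|e_j(s)|$, define

$$
\gamma_a^{D}=C_e\min\Big(1,\frac{2(M+a)}M\Big)+\frac{e_i(s_a)}2,\qquad
\gamma_a^{A}=\gamma_a^D-e_i(s_a).
$$

These numbers are nonnegative and vanish for $a=-M$. For each player $P\in\{D,A\}$, put

$$
\tilde\gamma_a^P=\tau\log\lceil\exp(\gamma_a^P/\tau)\rceil,\qquad
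\epsilon_a^P(s)=\exp\big(-(1-\zeta(s))\tilde\gamma_a^P/\tau\big).
$$

Split each type into two *classes*, $(a,1)$ and $(a,0)$, with probabilities

$$
F^P_{(a,1)}=\Big((1-\tau)\chi_a+\frac\tau{2m}\Big)\epsilon_a^P,\qquad
F^P_{(a,0)}=\frac\tau{2m}(2-\epsilon_a^P).
$$

Since $\epsilon_a^P=1$ whenever $\chi_a>0$, these two probabilities sum to $f_a$. Thus both players use the same distribution of types in every original regime.

All initial probabilities $F^P_\alpha(s_*)$ are positive and rational. Let $n$ be a common denominator over all regimes and both players. In regime $i$, assign $nF^P_\alpha(s_*)$ of the $n$ actions of player $P$ to class $\alpha$. We prescribe that $P$ spreads the mass $F^P_\alpha(s)$ uniformly over those actions. Then $\tau$ times the logarithm of the probability of such an action is $u_\alpha^P-\tau\log n$, where

$$
u^P_\alpha(s)=\tau\log\frac{F^P_\alpha(s)}{F^P_\alpha(s_*)}.
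$$

Write $\chi_{(a,1)}=\chi_a$ and $\chi_{(a,0)}=0$. For fixed $h$, as $\tau\to0$,

$$
F^P\to\chi,\qquad u^P_{(a,1)}\to\zeta\gamma^P_a,\qquad u^P_{(a,0)}\to0\qquad\text{in }C^1. \tag{4}
$$

Uniform convergence is immediate from the formulas. For the derivatives, use $|\chi_a'|^2\le C_h\chi_a$ and $|\zeta'|^2\le C(1-\zeta)$. These bounds show that both $\tau|\chi_a'|/((1-\tau)\chi_a+\tau/2m)$ and $\tau|(\epsilon_a^P)'|$ are at most $C_h\sqrt\tau$.

*Step 3: the rates.* When the chosen actions have types $a$ and $b$, let the rate between original regimes be

$$
r_{ij}^{ab}=\frac12\Big(\frac{c_{ij}(s_b)}{w_i(s_a)}+\frac{c_{ij}(s_a)}{w_i(s_b)}\Big).
$$

Attach to $i$ one leaf for each ordered pair of classes $(\alpha,\beta)$. Call the pair *near* if $\alpha=(a,1)$, $\beta=(b,1)$ and $|a-b|\le1$. Otherwise call it *far*. The rate from $i$ to this leaf is $\bar\mu_{\alpha\beta}$, increased by $d_{\alpha\beta}$ when the pair $(\alpha,\beta)$ is played. Here

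$$
(\bar\mu_{\alpha\beta},d_{\alpha\beta})=
\begin{cases}(h^{5/4},\,h^{3/2})&\text{for near pairs},\\ (\sqrt\tau,\,1)&\text{for far pairs}.\end{cases}
$$

The leaf returns to $i$ at rate $\lambda_0$, whatever is played there. Taking expectations over mixed actions defines a rate game.

Under the prescribed strategies, the rates between original regimes are exactly $\hat c_{ij}/\hat w_i$, where

$$
\hat c_{ij}=\sum_af_ac_{ij}(s_a),\qquad \frac1{\hat w_i}=\sum_a\frac{f_a}{w_i(s_a)}.
$$

They are therefore reversible, with $\nu_i\le\hat w_i\le\kappa_0\nu_i$, and they differ from the scheduled rates by $o(1)$.

For a far pair, $F^D_\alpha F^A_\beta\le\tau$. Hence every played rate to a leaf lies between $\bar\mu_{\alpha\beta}$ and $(1+o(1))\bar\mu_{\alpha\beta}$. Give that leaf the reference mass $\nu_i\bar\mu_{\alpha\beta}/\lambda_0$. Detailed balance then extends to the leaves, with comparability constant $\kappa_0+o(1)$. There are $O(1/h)$ near pairs, so the total leaf mass and the total rate into the leaves are both $o(1)$.

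Symmetrize the negative of the played generator. The block coupling $i$ to its leaves has squared norm equal to $\lambda_0$ times the total rate from $i$ into them. So the symmetrized matrix is within $o(1)$, in operator norm, of the direct sum of the symmetrized $L(s)$ and $\lambda_0I$. By Weyl's inequality, zero is a simple eigenvalue and the others lie in $[\lambda,\Lambda]$.

*Step 4: the equilibrium conditions.* Put $R_{ab}=\sum_jr_{ij}^{ab}(k_j-k_i)$, which is symmetric in $a,b$. For classes $\alpha,\beta$ of types $a,b$, define

$$
\begin{aligned}
X_\alpha&=(Rf)_a+u^D_\alpha-f^\top Rf-F^D\!\cdot u^D,\\
Y_\beta&=(Rf)_b-u^A_\beta-f^\top Rf+F^A\!\cdot u^A,\\
E_{\alpha\beta}&=-X_\alpha\frac{\chi_\beta}{F^A\!\cdot\chi}-Y_\beta\frac{\chi_\alpha}{F^D\!\cdot\chi}.
\end{aligned}
$$

The denominators are at least $1/4$. Set $\hat k_i=k_i$, and give the leaf $(\alpha,\beta)$ the value $k_i+E_{\alpha\beta}/d_{\alpha\beta}$.

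Apart from a term independent of the actions, the payoff matrix in regime $i$ is now $R_{ab}+E_{\alpha\beta}$. Since $F^D\!\cdot X=F^A\!\cdot Y=0$,

$$
\begin{aligned}
\sum_\beta F^A_\beta(R_{ab}+E_{\alpha\beta})+u^D_\alpha&=f^\top Rf+F^D\!\cdot u^D,\\
\sum_\alpha F^D_\alpha(R_{ab}+E_{\alpha\beta})-u^A_\beta&=f^\top Rf-F^A\!\cdot u^A.
\end{aligned}
$$

The right-hand sides do not depend on the action. These are the logit conditions, so the prescribed strategies form the saddle at $\hat k(s)$.

At $s_*$, the quantities $R,u^D,u^A$ all vanish, so $\hat k(s_*)=0$. Hence $\hat k$ is the played path for the smooth source $\hat p=\hat k'-H(\hat k)$.

*Step 5: the size of the leaf values.* By (4), $E$ has a $C^1$ limit $E^\circ$ as $\tau\to0$. Put $W_{ab}=R_{ab}+\zeta(\gamma_a^D-\gamma_b^A)$. For a near pair,

$$
E^\circ_{ab}=-\frac{\big((W\chi)_a-\chi^\top W\chi\big)\chi_b+\big((W^\top\chi)_b-\chi^\top W\chi\big)\chi_a}{\sum_c\chi_c^2}. \tag{5}
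$$

This expression is unchanged if a common function of $s$ is added to all entries of $W$. On $[s_c,s_{c+1}]$ it vanishes, together with its derivative, unless $a,b\in\{c-1,\dots,c+2\}$. On $[s_*,-M]$ only the first two types matter. So at any time only $O(1)$ near pairs are *active*.

We claim that active pairs satisfy

$$
|E^\circ_{ab}|+|(E^\circ_{ab})'|=O(h). \tag{6}
$$

For $s\le0$, the relevant entries of $W$ and $W'$ are $O(h)$, and $\chi'=O(1)$. For $0\le s\le2h$ and small $h$, those entries vanish. For $s\ge2h$, consider

$$
\begin{aligned}
Z(\sigma,\tilde\sigma,s)={}&\frac12\sum_j\Big(\frac{c_{ij}(\tilde\sigma)}{w_i(\sigma)}+\frac{c_{ij}(\sigma)}{w_i(\tilde\sigma)}\Big)\big(k_j(s)-k_i(s)\big)\\
&+\frac{e_i(\sigma)+e_i(\tilde\sigma)}2+(Lk)_i(s)-e_i(s).
\end{aligned}
$$

In (5) we may replace $W_{ab}$ by $Z(s_a,s_b,s)$. On the diagonal $\sigma=\tilde\sigma=s$ we have $Z=0$ and

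$$
\partial_\sigma Z=\partial_{\tilde\sigma}Z=\tfrac12(e'-L'k)_i=0.
$$

Consequently $\partial_sZ=0$ there too. At the relevant nodes, $Z=O(h^2)$ and $\partial_sZ=O(h)$. Since $\chi'=O(1/h)$, this proves (6).

*Step 6: the norms.* On a leaf, the selected source is

$$
\hat\phi=k_i'+(E'_{\alpha\beta}+\lambda_0E_{\alpha\beta})/d_{\alpha\beta}.
$$

As $\tau\to0$, the leaves contribute to $\sum\nu(\hat k^2+\hat\phi^2)$ as follows.

- Far leaves contribute nothing, because their values and sources stay bounded while their mass tends to zero.
- Inactive near leaves have values and sources $O(1)$, and total mass $O(h^{1/4})$.
- Active near leaves contribute $O(h^{5/4}h^{-1})=O(h^{1/4})$, by (6).

In the same limit, the leaves change $\hat\phi_i$ by $O(h^{5/4}h^{-1/2})$. Thus $\hat\phi_i=\phi_i+o(1)$ on the original regimes.

Both players mix uniformly at a leaf, so $\hat e=0$ there. On an original regime, (4) gives

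$$
\hat e_i=F^D\!\cdot u^D-F^A\!\cdot u^A=e_i+o(1).
$$

This proves (i)–(iv).

Finally, if $L'k\equiv0$, then every $\gamma_a^P$ vanishes and $n=2m/\tau$ is a common denominator. In that case $\tau\log n\to0$. ∎

### 4.2 Inner layer

**Lemma 3 (Producing the trace source).** *Fix a rate game, a smooth source $p$ on $[0,T]$, and the resulting played path.*

*(i) Some full model with scalar state, $A_i=0$, $\Sigma_i^{ctrl}=1$ and smooth time-dependent $Q_i\ge0$ reproduces this path exactly, modulo constants.*

*(ii) For every $\varepsilon>0$, some full model with constant data reproduces $k$ and $\phi$ within $\varepsilon$ in $\|\cdot\|_*$, and every played rate within a factor $1\pm\varepsilon$.*

*Proof.* (i) Put $P_i=p_i+C$, $Q_{T,i}=P_i(0)$ and

$$
Q_i=p_i'+(p_i+C)^2+(Lp)_i .
$$

These are nonnegative for large $C$. The pair $(P,\,k+Cs\mathbf 1)$ solves (1)–(2). It is the only solution, because the vector field is locally Lipschitz.

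(ii) Take $Q_i=\Sigma_i^{ctrl}=0$, $A_i=-\frac12\operatorname{diag}(0,1,\dots,d)$ and $Q_{T,i}=\operatorname{diag}(z_i^0,\dots,z_i^d)$. Then $p=\Phi Z$, where $Z(s)=\sum_l\exp(-ls)z^l$ and

$$
k'=\Phi Z+H(k),\qquad\Phi'=-L(k)\Phi,\qquad\Phi(0)=I.
$$

The given path solves this system with the continuous input $Z=\Phi^{-1}p$. Polynomials in $\exp(-s)$ approximate that input uniformly, and the solution depends continuously on the input.

Since saddles are interior, each selected rate is either identically zero or a positive continuous function of $k$. Its relative error therefore tends to zero.

Finally, add multiples of $\mathbf 1$ to the vectors $z^l$ to make them nonnegative. Because $\Phi\mathbf 1=\mathbf 1$, this changes $p$ and $k$ only by multiples of $\mathbf 1$. ∎

## 5. Case Study: A Two-Phase Birth–Death Chain

**Theorem 3 (Exact limit of the original estimate).** *Let $0<\lambda<\Lambda$, $\kappa>\kappa_1$ and $R,\tau>0$. There is a full model with constant data, $\tau_D=\tau_A=\tau$, and a tree as transition graph, whose played path lies in $\mathcal C(\lambda,\Lambda,\kappa)$ and satisfies*

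$$
\|k\|_*>R\,\|\phi\|_* .
$$

*Proof.* Choose $\lambda<\lambda_0<\Lambda_0<\Lambda$ such that $\kappa_0:=K(\lambda_0/\Lambda_0)<\kappa$. Put

$$
A=\frac{\Lambda_0+\lambda_0}2,\qquad r=\frac{\Lambda_0-\lambda_0}2,\qquad q=\sqrt{\kappa_0},
$$

so that $q+q^{-1}=2A/r$. Define $x>q$ by $x+x^{-1}=(A/r)(q+q^{-1})$, and set

$$
J_1=A\,\frac{qx-(qx)^{-1}}{x^2-x^{-2}},\qquad J_2=A\,\frac{x/q-q/x}{x^2-x^{-2}}.
$$

These numbers are positive and satisfy

$$
xJ_1+J_2/x=Aq,\qquad J_1/x+xJ_2=A/q,\qquad J_1+J_2=r. \tag{7}
$$

*The two phases.* On $\mathbb Z$, let $\nu_\ell=x^{2\ell}$. In phase $\sigma\in\{0,1\}$, call $\ell$ *heavy* if $\ell\equiv\sigma\pmod 2$ and *light* otherwise. Define

$$
(w_\ell,\ c_{\ell,\ell+1})=
\begin{cases}(q^2\nu_\ell,\ qx^{2\ell+1}J_1)&\ell\text{ heavy},\\ (\nu_\ell,\ qx^{2\ell+1}J_2)&\ell\text{ light}.\end{cases}
$$

By (7), every exit rate equals $A$. The symmetrized off-diagonal entries alternate between $-J_1$ and $-J_2$, and $J_1+J_2=r$. Therefore

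$$
\lambda_0\sum w_\ell z_\ell^2\le\sum c_{\ell,\ell+1}(z_{\ell+1}-z_\ell)^2\le\Lambda_0\sum w_\ell z_\ell^2,\qquad z\in\ell^2(\nu). \tag{8}
$$

These inequalities are linear in $(c,w)$, so they hold for all convex combinations of the two phases.

Restrict such a combination to $\{1,\dots,N\}$. Extending functions by zero in (8) bounds the spectrum by $\Lambda_0$. For the gap, subtract $z_N$ from $z$ and extend by constants on both sides. The extension lies in $\ell^2(\nu)$ and has the same Dirichlet form, so the gap is at least $\lambda_0$. Every smooth interpolation between the two phases thus lies in $\mathcal C(\lambda_0,\Lambda_0,\kappa_0)$.

*Failure of dissipation on average.* Let $z_\ell=x^{-\ell}$. At an interior site, $(Lz)_\ell/z_\ell$ equals $A-r/q$ if $\ell$ is heavy and $A-rq$ if $\ell$ is light. These two numbers sum to zero.

Hence, for the average $\bar L$ of the two phase matrices, $\bar Lz$ is supported at the two endpoints. Uniformly in $N$,

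$$
\sum\nu_\ell(\bar Lz)_\ell^2=O(1),\qquad
\min_c\sum\nu_\ell(z_\ell-c)^2=N-\frac{(\sum x^\ell)^2}{\sum x^{2\ell}}=N-O(1).
$$

Fix $N$ with $\|z\|>2R\|\bar Lz\|$, and let $\phi(s)=\Theta(s-1)\bar Lz$. The solution of $k'=\phi-\bar Lk$ with $k(0)=0$ tends to $z$ modulo constants. Fix $T$ such that $\|k(T)\|>2R\|\phi\|_*$.

Now alternate the two phases with period $\delta$. Spend a fraction $\frac12-\delta$ of each period in each phase, and interpolate smoothly in between. As $\delta\to0$, we have $\int_0^s(L-\bar L)\to0$ uniformly on $[0,T]$. Integration by parts and Grönwall's inequality show that the solution of $k'=\phi-Lk$ converges uniformly to the averaged solution. So the strict inequality persists for small $\delta$.

*Realization.* Apply Theorem 2 with parameters strictly between $(\lambda_0,\Lambda_0,\kappa_0)$ and $(\lambda,\Lambda,\kappa)$. Rescale the values to obtain the temperature $\tau$. Then apply Lemma 3(ii).

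The transition graph is a tree, so the perturbed generators remain exactly reversible. Their invariant distributions and eigenvalues depend continuously on the rates. For a small enough perturbation, all the conclusions hold. ∎

## 6. Application: A Traveling Wave at Low Temperature

For $\kappa<\kappa_2$, Theorem 1(ii) shows that the games of Section 5 need a large entropy term. To defeat dissipation with negligible entropy, we build a schedule with $L'k=0$. Its rates oscillate rapidly, but the oscillation leaves the drift $Lk$ unchanged.

### 6.1 The wave

Fix a smooth periodic function $\xi^\circ$ with mean $0$, mean square $\frac12$ and $|\xi^\circ|\le\frac34$. For small $\eta>0$, large $\omega$ and $j\in\mathbb Z$, define

$$
x_j=\eta j-\eta^3s,\qquad v_j=\operatorname{sech}x_j,\qquad t_j=\tanh x_j,
$$

$$
\xi=\xi^\circ(\omega s),\qquad \xi_j=(-1)^j\xi .
$$

The edge $\{j,j+1\}$ has strength $a_j=1+\xi_j$. The site $j$ has speed $\alpha_j=1+3\eta t_j+\xi_j\beta_j$, where

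$$
\beta_j=-2\,\frac{(1+3\eta t_j)(v_{j+1}^2-v_{j-1}^2)+\eta^3v_j^2/\sinh\eta}{v_{j+1}^2+v_{j-1}^2}.
$$

Let $B(s)$ be the tridiagonal matrix with

$$
B_{j,j+1}=-\alpha_ja_j,\qquad B_{j,j-1}=-\alpha_ja_{j-1},\qquad
B_{jj}=\alpha_j\frac{a_jv_{j+1}+a_{j-1}v_{j-1}}{v_j}-\eta^3t_j .
$$

**Lemma 4 (Properties of the wave).** *The following hold uniformly in $j$, $s$ and $\omega$.*

*(i) $|\alpha_j-1|\le6\eta+O(\eta^2)$ and $B_{jj}=2+O(\eta)$.*

*(ii) $v'+Bv=0$, and $\int_0^s(B'v)_j/v_j\,dr=O((1+s)/\omega)$.*

*(iii) Put $F_j=\frac12-\eta t_j+2\eta^2\xi_jt_j^2$ and $\sigma_j=\log(v_{j+1}/v_j)+\eta^2F_j/a_j$. Then*

$$
B_{jj}-\alpha_j\big(a_j\exp(\sigma_j)+a_{j-1}\exp(-\sigma_{j-1})\big)=\eta^4\Big(1-\frac1{4(1-\xi^2)}\Big)+O(\eta^5).
$$

*In particular, this quantity is at least $\frac37\eta^4-O(\eta^5)$.*

*Proof.* (i) Taylor's formula gives

$$
v_{j\pm1}/v_j=1\mp\eta t_j+\tfrac12\eta^2(2t_j^2-1)+O(\eta^3). \tag{9}
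$$

Hence $\beta_j=4\eta t_j+O(\eta^2)$ and

$$
\alpha_j=1+\eta t_j(3+4\xi_j)+O(\eta^2). \tag{10}
$$

Together with $a_j+a_{j-1}=2$, this proves (i).

(ii) We have $v_j'=\eta^3t_jv_j=-(Bv)_j$ and $v_j''=\eta^6(t_j^2-v_j^2)v_j$. Now use $B'v=-v''-Bv'$ and the identity $t_{j+1}-t_j=v_jv_{j+1}\sinh\eta$. This gives

$$
\frac{(B'v)_j}{v_j}=\eta^3\Big\{\eta^3v_j^2+\alpha_j\sinh\eta\,\big[(v_{j+1}^2-v_{j-1}^2)+\xi_j(v_{j+1}^2+v_{j-1}^2)\big]\Big\}.
$$

The right-hand side is quadratic in $\xi$. By the choice of $\beta_j$, it has the form

$$
\xi\,U_j(s)+(\xi^2-\tfrac12)\,V_j(s),
$$

where $U_j,V_j$ do not depend on $\omega$ and are uniformly bounded in $C^1$. Both $\xi$ and $\xi^2-\frac12$ have primitives of size $O(1/\omega)$. Integration by parts proves (ii).

(iii) Expand the exponentials. The left-hand side becomes

$$
-\eta^2\alpha_j\Big[\frac{v_{j+1}}{v_j}F_j-\frac{v_{j-1}}{v_j}F_{j-1}\Big]-\frac{\eta^4}8\Big(\frac1{a_j}+\frac1{a_{j-1}}\Big)-\eta^3t_j+O(\eta^5).
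$$

By (9), the square bracket equals

$$
-\eta t_j-\eta^2(1-3t_j^2)+4\eta^2\xi_jt_j^2+O(\eta^3).
$$

By (10), its product with $\alpha_j$ is $-\eta t_j-\eta^2+O(\eta^3)$. Finally, $1/a_j+1/a_{j-1}=2/(1-\xi^2)$ and $\xi^2\le\frac9{16}$. ∎

### 6.2 From the wave to an equilibrium

**Theorem 4 (The fourth root is optimal).** *There is $\rho_0>0$ with the following property. Let $\rho=\lambda/\Lambda\le\rho_0$, $\log\kappa\ge22\rho^{1/4}$ and $R,\tau>0$. Then there is a full model with scalar state, smooth time-dependent weights $Q_i\ge0$, $\tau_D=\tau_A=\tau$, and some number $n$ of actions per player, whose played path lies in $\mathcal C(\lambda,\Lambda,\kappa)$ and satisfies*

$$
\|k\|_*>R\big(\|\phi\|_*+\tau\log n\big)\ge R\big(\|\phi\|_*+\|e\|_*\big).
$$

*For every $\varepsilon>0$, the same inequalities hold in a model with constant data whose played rates are within a factor $1\pm\varepsilon$ of those of such a path.*

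*Proof.* Put $\eta=(10\rho)^{1/4}$. By rescaling time, it suffices to treat $\lambda=0.41\eta^4$ and $\Lambda=4.1$. With $\eta$ small and fixed, we choose $T$, then $\omega$, and then an integer $M$, each sufficiently large.

*Step 1: making the row sums positive.* The row sums of $B$ can be negative. We correct this by adding a coordinate that records amplitude.

Let $\delta=\eta^5$ and $\vartheta(u)=\Theta(u+1)-\Theta(u)$. The function $\vartheta$ is nonnegative and supported in $[-1,1]$, and its integer translates sum to one. For $x=(j,\ell)\in\mathbb Z^2$, put

$$
\nu_x=\exp(2\delta\ell),\qquad w_x=\nu_x/\alpha_j.
$$

For each $d\in\mathbb Z$, join $(j,\ell)$ to $(j+1,\ell+d)$ with conductance

$$
a_j\,\vartheta(\sigma_j/\delta-d)\exp\big(\delta(2\ell+d)\big).
$$

Let $b_{xy}$ be the resulting rates. For fixed $\eta$ and $\omega$, they have bounded range and are uniformly bounded in $C^1$. They satisfy

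$$
\sum_yb_{xy}=\alpha_j\big(a_j\exp(\sigma_j)+a_{j-1}\exp(-\sigma_{j-1})\big)+O(\eta^5). \tag{11}
$$

For any sequence $(z_j)$, its lift $\tilde z_{(j,\ell)}=z_j\exp(-\delta\ell)$ satisfies exactly

$$
B_{jj}\tilde z_x-\sum_yb_{xy}\tilde z_y=(Bz)_j\exp(-\delta\ell). \tag{12}
$$

Differentiating with $z$ fixed shows that (12) also holds with $B'$ and $b'$ in place of $B$ and $b$.

*Step 2: truncation.* Put

$$
\psi_x=\min\big(1,(2-|x|_\infty/M^2)^+\big),\qquad S=\{x:\psi_x>0\},
$$

$$
u_x(s)=v_j(s)\exp(-\delta\ell-|\ell|/M).
$$

Define a matrix $\mathcal B^\circ$ on the finite set $S$ by

$$
\mathcal B^\circ_{xy}=-\psi_x\psi_yb_{xy}\quad(y\ne x),\qquad
\mathcal B^\circ_{xx}=\psi_x^2B_{jj}+(1-\psi_x^2)\eta^4.
$$

Across an edge, both $\psi$ and $|\ell|/M$ change by $O_\eta(1/M)$. So (12) gives, uniformly on $S\times[0,T]$,

$$
\frac{(u'+\mathcal B^\circ u)_x}{u_x}=(1-\psi_x^2)(\eta^3t_j+\eta^4)+O_{\eta}(1/M), \tag{13}
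$$

$$
\frac{((\mathcal B^\circ)'u)_x}{u_x}=\psi_x^2\frac{(B'v)_j}{v_j}+O_{\eta,\omega}(1/M). \tag{14}
$$

Now correct the diagonal by setting

$$
\mathcal B=\mathcal B^\circ+\operatorname{diag}(\zeta),\qquad
\zeta_x(s)=-\int_0^s\frac{((\mathcal B^\circ)'u)_x}{u_x}\,dr .
$$

Then $\mathcal B'u=0$ exactly. By (14) and Lemma 4(ii), $\max_{x,s}|\zeta_x|$ is as small as we wish once $\omega$ and then $M$ are large.

By (11) and Lemma 4, every row sum of $\mathcal B$ is then at least $0.42\eta^4$. Every absolute row sum is at most $4+O(\eta)$.

*Step 3: closing the chain.* Take two copies of $S$ and one further regime $o$. Within each copy, use the rates $\psi_x\psi_yb_{xy}$. Let each $x$ jump to $o$ at a rate $\mu_{xo}$ equal to its row sum in $\mathcal B$.

Put $w_o=\nu_o=W$ and $\mu_{ox}=w_x\mu_{xo}/W$. Choose the constant $W$ so large that the exit rate of $o$ is at most $\eta$. This defines a smooth reversible schedule $L(s)$.

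Its Dirichlet form is at least $0.42\eta^4\sum_xw_x(z_x-z_o)^2$, so its gap is at least $0.42\eta^4$. If $Lz=\theta z$ with $\theta\neq0$, then on each copy $\bar z=z-z_o\mathbf 1$ satisfies

$$
\theta\bar z_x=(\mathcal B\bar z)_x+\sum_y\mu_{oy}\bar z_y .
$$

Taking maximum norms gives $\theta\le4+O(\eta)\le4.05$.

By Lemma 4(i), $|\log(w_x/\nu_x)|\le6.1\eta$ for small $\eta$. After multiplying $\nu$ by a constant, the schedule therefore lies in

$$
\mathcal C\big(0.42\eta^4,\ 4.05,\ \exp(12.2\eta)\big).
$$

Since $12.2\cdot10^{1/4}<22$, these parameters lie strictly inside $(\lambda,\Lambda,\kappa)$.

*Step 4: the trajectory.* Let $k=\Theta(2s/T-1)\,u$ on the first copy, the negative of this on the second copy, and $k_o=0$. On the copies, $L'k=0$ by Step 2. At $o$, both $Lk$ and $L'k$ vanish by antisymmetry. Thus $L'k\equiv0$.

By (13), on either copy the source $\phi=k'+Lk$ satisfies

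$$
|\phi_x|\le\Big(\frac CT+\mathbf 1_{\{\psi_x<1\}}+|\zeta_x|+O_\eta(1/M)\Big)u_x .
$$

Up to a constant factor, $\nu_xu_x^2=v_j^2\exp(-2|\ell|/M)$. The sum $\sum_jv_j^2$ varies with $s$ by at most an absolute factor. The share of $\sum_x\nu_xu_x^2$ carried by $|x|_\infty>M^2$ tends to zero as $M\to\infty$, uniformly on $[0,T]$. Since $k$ has $\nu$-mean zero,

$$
\limsup_{\omega\to\infty}\ \limsup_{M\to\infty}\ \frac{\|\phi\|_*}{\|k(T)\|}\le\frac{C'}T .
$$

Choose the parameters so that $\|k(T)\|>2R\|\phi\|_*$. Apply Theorem 2 with a small tolerance, including its last assertion, and rescale the values to obtain the temperature $\tau$. Parts (i) and (ii) of Lemma 3 give the two required models. ∎

### 6.3 Relation to time-inhomogeneous chains and operator inequalities

Saloff-Coste and Zúñiga [2] asked whether comparable invariant measures preserve merging times on a path. Huang [4] showed that they do not; see also [8, Theorem 1.4]. The device of alternating strong and weak edges in step with the vertex weights is due to Huang and Kumagai [3], and both of our examples use it. Related examples on dynamic graphs appear in [5–7]. Known positive results assume stability of the evolving law [2], a common invariant distribution [6], or monotone invariant measures [8].

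These works treat prescribed schedules. The new points here are the dependence of the thresholds on $\rho$, the constraint $L'k=0$ satisfied by the wave, and the realization of schedules as equilibria.

The constant $K$ is the Strang–Gustafson constant [9, 10]. The function $V$ in Theorem 1 is of Krasovskii type [11]. Passing from $L$ to $L+\lambda\Lambda L^{-1}$ is the arithmetic–geometric mean step of Wachspress [12]. The added coordinate in Section 6.2 is in the spirit of Maharam's extension [13].

Monotone maps that commute with the addition of constants are known to be operators of zero-sum games with running payoffs [14]. That representation does not give Theorem 2. Here the actions carry no payoff other than entropy, and the derivative of the Hamiltonian must be exactly reversible along a whole path.

## 7. Conclusion

For reversible played generators with nonzero spectrum in $[\lambda,\Lambda]$, the common invariant distribution of [1] can be replaced by $\kappa$-comparable ones when $\kappa<\kappa_1$, and cannot be when $\kappa>\kappa_1$. If the entropy term is controlled, the envelope identity raises the tolerance in $\log\kappa$ from order $\rho^{1/2}$ to order $\rho^{1/4}$. With time-dependent state weights, that order is optimal as $\rho\to0$.

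Three questions are not settled here. The first is the endpoint $\kappa=\kappa_1$ for games. The second is the exact low-temperature threshold, whose asymptotic constant we have only placed between $4\sqrt2$ and $22$. The third is whether Theorem 4 holds with constant LQ data and exact reversibility at the same time.
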